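# Exact Cow Path Search Is Undecidable with an Unreliable Sensor or a Self-Similar Prior

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the Bayesian Cow Path Problem (CPP), an agent minimizes the expected time to find a stationary goal on paths that meet at an origin. With finitely many locations and a perfect sensor, this is a finite problem. We prove that dropping either assumption can make it algorithmically unsolvable, even for one agent. First, there is a fixed star, with at most four cells per path and fixed, cell-dependent miss probabilities, on which no algorithm finds an optimal first move from a given rational prior. Second, with a perfect sensor, there is a fixed self-similar step density on seven paths for which no algorithm finds an optimal first move from a given explored region. In the second setting it is also undecidable whether Whittle's index policy is optimal. These results concern exact optimality, not approximation.**

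## I. Introduction

The Cow Path Problem (CPP) asks how to search for a goal hidden on one of $m$ paths that leave a common origin. Its Bayesian form, in which the prior is known and the expected search time is minimized, goes back to Bellman [3] and Beck [2].

Temple and Frazzoli [20] treat the Bayesian CPP as a Partially Observable Markov Decision Problem (POMDP). They prove that a relaxation of it is Whittle-indexable and derive an index policy. Their reason for accepting a heuristic is that general POMDPs are intractable or undecidable. Their hope is that problems with the structure of the CPP are easier.

Hardness of general POMDPs says nothing about the CPP itself. Here the hidden state never changes, motion is deterministic, and the only observation before the search ends is "not found." One could reasonably expect some index, recursion or eventually periodic schedule to solve the problem exactly.

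We show that no algorithm does so in general, for either of two models.

- With finitely many cells and a sensor that can miss, an optimal first move is uncomputable on one fixed star (Theorem 3.4).
- With a perfect sensor, as in [20], the same holds for one fixed, finitely described continuous prior on seven paths. For this prior, conditioned on a given explored region, it is also undecidable whether the index policy of [20] is optimal (Theorem 4.4).

In both proofs the optimal search simulates a counter machine. Two opening moves have exactly equal cost unless the machine halts, and the way it halts determines which is better.

### A. Problem Statement

There is one agent, which starts at the origin.

In the *discrete model*, each path is a finite sequence of cells. At each step the agent moves to an adjacent vertex or stays where it is, and then looks. The goal is in cell $v$ with probability $p_v$. Each look at that cell misses it independently with probability $\mu_v\in[0,1)$. The cost is the expected number of steps until detection.

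In the *continuous model*, each path is a copy of $[0,1]$ and the goal has density $f_i$ on path $i$. The goal is detected as soon as it is reached. The cost is the expected distance travelled. We use the following finitely described priors.

*Definition 1.1:* A prior is a *staircase* if each $f_i$ is a non-increasing, right-continuous step function with rational breakpoints and values, and there are rationals $y_i,\lambda_i,\kappa_i\in(0,1)$ such that
$$f_i(1-\lambda_i y)=\kappa_i f_i(1-y)\qquad(0<y\le y_i).$$
The steps may accumulate only at $1$.

### B. Belief-state representation

Since the search ends at detection, a strategy is just a trajectory.

In the discrete model, let $C_{v,k}$ be the time of the $k$th look at $v$. The cost is
$$\sum_{v}\sum_{k\ge1}w_{v,k}\,C_{v,k},\qquad w_{v,k}=p_v(1-\mu_v)\mu_v^{k-1}.\tag{I.1}$$

In the continuous model, the belief is described by the *frontier* $z$, where $[0,z_i]$ is the explored part of path $i$. Write $G_i(x)=\int_x^1f_i$ and $R(z)=\sum_iG_i(z_i)$. Searching from the origin with frontier $z$ is the same as searching under the conditioned prior $f|z$.

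We only need $z\in[0.99,1]^m$. After wasted motion is removed, a trajectory is a *plan*: a sequence of excursions from the origin to depths $x_n\in[0.99,1]$. If $R_n$ is the unexplored mass after excursion $n$, the expected distance is an increasing affine function of
$$J=\sum_{n\ge1}x_nR_n.\tag{I.2}$$
We ignore excursions made after no mass is left.

In both models the cost is lower semicontinuous on a compact space of sequences, so an optimal search exists. Every tail of an optimal search is optimal.

*Remark 1.2:* Repeated sweeps of the region finish any search at a cost proportional to the undetected mass. Along an optimal search this mass therefore decays geometrically, at a computable rate. Near-optimal searches can thus be computed by truncating the horizon and, in the continuous model, rounding turning points outward.

## II. Search and Bandit Problems

With an unreliable sensor and no travel costs, a simple index rule is optimal [5], and Matula [15] characterized when the optimal search is eventually periodic. Lössner and Wegener [12] added switching costs, gave conditions for eventually periodic optimal strategies, and showed how to construct them when they exist. That problem is NP-hard [22]; see [7] for recent algorithms.

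In those models the searcher can move between boxes without inspecting others. In ours it looks in every cell that it crosses, as in the searcher path problem, which Trummel and Weisinger [21] proved NP-hard. A worst-case version on a half-line is studied in [6].

With a perfect sensor and finitely many locations, two paths can be solved in polynomial time [11], and trees admit an approximation scheme [19]. For continuous priors on the line, the dynamics and asymptotics of the turning points are studied in [4], [10].

General POMDPs are PSPACE-hard over a finite horizon [17] and undecidable over an infinite one [13]. The latter proofs use probabilistic automata, whose hidden state moves. We know of no earlier undecidability result for either of our search models.

### A. Whittle's index heuristic

Following Whittle [23], the policy of [20] always searches the path of least index. Consider a path with density $f$ and frontier $y$, and let $a=1$ if it is being searched and $a=0$ otherwise. Its index is
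$$\gamma(a,y)=\inf_{y'>y}\frac{2(1-a)y+\int_y^{y'}\chi f(\chi)\,d\chi+2(1-F)(y'-y)}{F},\qquad F=\int_y^{y'}f.\tag{II.1}$$
On paths of unit length,
$$|\gamma-\gamma^\circ|\le2,\qquad\text{where }\ \gamma^\circ(a,y)=\inf_{y<y'\le1}\frac{2(y'-ay)}{F}.\tag{II.2}$$
Indeed, the two ratios differ by the mean of $\chi$ on $[y,y']$ minus $2(y'-y)$.

### B. Counter machines

A two-counter machine has finitely many states. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive.

We fix such a machine $\mathcal M$ with two absorbing states, $\mathsf{stop}_1$ and $\mathsf{stop}_2$. Let $K_j$ be the set of $\nu$ for which $\mathcal M$, started with counters $(\nu,0)$, reaches $\mathsf{stop}_j$. By Minsky's simulation of Turing machines [16] and the existence of recursively inseparable sets [18], we can choose $\mathcal M$ so that no decidable set contains $K_1$ and avoids $K_2$. In particular, neither set is decidable.

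Two ideas below have antecedents. Computing with clocks that postpone one another is the idea of the Waterfall Model [1]. Storing counters in prime exponents, and reading them from residues, is due to Minsky [16] and Conway [8].

## III. An Unreliable Sensor

### A. Timetables

A *timetable* gives each cell a sequence of *calls*, whose *dates* form an arithmetic progression. The $k$th call of a cell is *served* by the $k$th look at it. Dates only order the calls; they are not travel times.

Suppose the dates are integers. If cell $v$ has first date $\tau$ and spacing $d$, set
$$\mu_v=100^{-d},\qquad p_v\propto 100^{-\tau}/(1-\mu_v).$$
Up to normalization, a call with date $\tau'$ then has weight $100^{-\tau'}$ in Equation I.1. A cell with a single call has $\mu_v=0$.

*Lemma 3.1:* Suppose that each path has at most four cells and each date has at most two calls. At any point of an optimal search, the continuation minimizes the sum of the service times of the unserved calls of least date. This remains true if the weight of one of those calls is raised by at most $1\%$.

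*Proof:* Let those calls have weight $w$, and measure time from the present. Serve them with the least possible sum of times, which takes at most 16 steps. Then serve the other calls in order of date, using at most 8 steps for each. The other calls contribute at most
$$w\sum_{i\ge1}2\cdot100^{-i}(16+16i)<0.66\,w.$$
The raised weight adds at most $0.16\,w$. Any continuation with a larger sum of times loses at least $w$. ■

Thus, when the earliest unserved call is unique, the agent walks directly to its cell. If it is already there, it stays for one step.

It is convenient to process all calls in order of date and to give each cell a *credit*.

- A call to a cell with positive credit is *dead*. The credit drops by one and the agent does not move.
- Any other call is *live*. The agent goes to the cell, and each cell passed on the way gains one credit.

An initial credit $q$ is implemented by deleting the first $q$ calls of the cell, which multiplies $p_v$ by $\mu_v^q$.

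We first build a timetable with positive real dates and a large integer period $L$. A cell has *rate* $r$ if its calls are $L/r$ apart. Cells on a path are listed from the origin outward.

### B. Gates

A *gate* is a path $(c,u,v)$ with rates $r>10$, $3$ and $1$, respectively. Each call of $v$ comes very shortly after a call of $u$. The interval between these two calls is the gate's *window*. The gate has *value* 1 in a given period if its window contains a live call on another path, and value 0 otherwise.

*Lemma 3.2:* Suppose that $c$ has no call in the window. Suppose also that any two consecutive calls on this path, other than the ends of a window, are separated by a live call elsewhere. Then the third and fourth calls of $c$ after a window are live if the value is 0, and dead if it is 1.

*Proof:* We show inductively that $c$ and $u$ have no credit when a window opens. Before the first window, each call of $u$ is live and gives $c$ two credits. These are spent within $L/3$, because $r>10$.

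If the value is 0, the agent goes to $u$, continues to $v$, and leaves. This gives $c$ two credits and $u$ one. If the value is 1, it makes separate trips to $u$ and $v$. This gives $c$ four credits and $u$ two.

The next call of $u$ is dead in either case, and the first four calls of $c$ come within $0.4L$. This proves the assertion about $c$. The following call of $u$, about $2L/3$ after the window, is live only if the value was 0. The two credits it then gives to $c$ are spent before the next window. ■

We call the third and fourth calls of $c$ the gate's *outputs*. If a window contains outputs of one or two gates and no other call, its gate computes the NAND of their values.

### C. Counters

For $j=1,2$, counter $j$ is a path $(c_j,u_j,v_j)$. The calls of $u_1$ are at the integers, and those of $u_2$ are at the half-integers. Choose an integer $A_1$ and a half-integer $A_2$ with $|A_2-A_1-L/2|\le0.03L$. The *local dates* of counter $j$ are measured from $A_j$, modulo $L$.

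Write $j'$ for the other counter. Near local date $0$ of counter $j$ we arrange the following calls.

| Local date | Call |
|---|---|
| $-5/2$ | $u_{j'}$ |
| $-9/4$ | $v_{j'}$, of rate 1 |
| $-2$ | $u_j$ |
| $-7/4$ | the *command*, an output of a gate |
| $-3/2$ | $u_{j'}$ |
| $-1$ | $u_j$ |
| $-3/4$ | a cell of rate 1, alone on its own path |
| $-1/2$ | $u_{j'}$ |
| $-1/10$ | the *test*, a call of $c_j$ |

The cell $c_j$ has rate $2L-3$. The test lies in the window of a gate, called the *flag* of counter $j$.

*Lemma 3.3:* Suppose that, for both counters, the command is the only call off the counter paths with local date in $[-5/2,-1]$. Let $c_j$ have credit $k$ at the start of a local period. Let $x=1$ if the command in that period is live, and $x=0$ otherwise. Then all calls of $c_j$ before the test are dead, and the test is live exactly when $k=x=0$. The period ends with credit $\max(k+2x-1,0)$.

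*Proof:* We use induction on the date, for both counters together.

At local date $-9/4$ the agent moves directly from $u_{j'}$ to $v_{j'}$. On leaving, it gives $u_{j'}$ one credit. Hence the call of $u_{j'}$ at $-3/2$ is dead, and its other calls are live. Symmetrically, $u_j$ has exactly one dead call per period, at an integer local date $d\in(0.45L,0.55L)$.

Consider the local period $[0,L)$. Each live call of $u_j$, at a date $i$, causes a look at $c_j$ on the way in and another on the way out. The second look occurs by date $i+1/2$. There is one exception: if $x=0$, the agent remains at $u_j$ from $L-2$ to $L-1$, and two looks are lost. In either case, the last exit occurs by $L-3/4$.

So $c_j$ receives $2L-4+2x$ looks. Numbering from zero, look $l$ occurs no later than
$$e_l=\begin{cases}l/2,&l<2d,\\ l/2+1,&2d\le l\le2L-6,\\ L-3/4,&l=2L-5.\end{cases}$$

Put $\sigma=L/(2L-3)$. Call $l$ of $c_j$ has date
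$$r_l=(l+1)\sigma-\frac1{10}>\frac25+\frac l2+\frac{3l}{2(2L-3)}.$$
For $l\ge2d$, the last term exceeds $0.6$. Also $r_{2L-5}=L-1/10-\sigma>L-3/4$. Thus $r_l>e_l$ for every $l\le2L-5$, and all these calls are dead.

The credit just before the test is $k+2x$, which gives the stated outcome. If the test is live, the call that closes the flag's window takes the agent off the counter path before the next period begins. ■

A counter therefore moves up or down by one in each period, as commanded. If it is told to move down from zero, it stays at zero and its flag has value 1.

### D. Wiring

We store a counter value $k$ of $\mathcal M$ as credit $2k$, and spend two periods on each instruction.

- An increment is (up, up).
- A conditional decrement is (down, down). The first flag reports whether $k=0$.
- A counter that is not involved receives (up, down).

In each period, a Boolean circuit reads a finite control state, issues the commands, reads the flags, and computes the next state. It also sends two outputs to a *meter*, described in Section III-E. The number $\lambda$ of these two outputs that are live is 0 in state $\mathsf{stop}_1$, is 2 in state $\mathsf{stop}_2$, and is 1 otherwise.

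Build the circuit from NAND gates with at most two inputs. Let each gate feed either one consumer or a *fork*, which is a pair of one-input gates.

Give the gates, counters and meter *nominal dates* in $(0,1)$, as fractions of $L$, increasing along the flow of signals. The counters have dates within $0.01$ of $0.2$ and $0.7$, and each flag shares the date of its counter. The only wires that cross into the next period are single wires carrying the control state. The all-zero word represents the initial state. By inserting pairs of inverters, make the delay $\Delta$ of every wire less than $1/5$.

For a wire of delay $\Delta$, choose the rate $r$ of the driving cell $c$ so that $2<r\Delta<3$. Then $r>10$. Place one call of $c$ at the consumer's date; it is the third call after the driver's window. In a fork, place the second gate $1/r$ after the first, so that it receives the fourth call.

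Apart from these relations for flags and forks, choose the nominal dates and $1$ to be linearly independent over $\mathbb Q$. A gate with date $t$ and a consumer at $t'$ has its calls nominally in $t+\mathbb Z/3$ and $t'+\mathbb Z/r$. These two sets are disjoint, and they meet no nominal dates except the intended ones. For forks, this uses the fact that $1/r$ is not a multiple of $1/3$. Hence all unintended distances exceed some $\kappa>0$.

Now take $L$ large. Move each component, with the calls aimed at it, by a bounded amount so that the counters have the layout of Section III-C. Move the two gates of a fork together. Make each window short enough, and place it, so that it contains only its intended calls.

Unintended distances remain at least $\kappa L/2$, and every interval of length 2 contains a live call of $u_1$ or $u_2$. By induction on the date, Lemmas 3.2 and 3.3 apply throughout.

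It remains to initialize. An output on a wire crossing date 0 precedes the first call of its gate's cell $u$, because $\Delta<1/5$. It is therefore live, and represents the value 0 as required.

Put $k_1=2\nu$ and $k_2=0$. Give $c_j$ the credit it would have at date 0 if its current local period had begun with credit $k_j$ and the agent had just been called to another path. This is $k_j$ plus a non-negative constant. The timetable now simulates $\mathcal M$ on input $\nu$.

### E. The first move

The meter consists of paths 1 and 2, with cells $(h_j,a_j,b_j,y_j)$ for $j=1,2$. The cells $y_j$ have rate 1. In each period, a call of $y_1$, the two meter outputs, and a call of $y_2$ occur consecutively.

The cells $h_1$ and $h_2$ have identical calls, of rate 1, beginning after the first call of $y_2$. Each is passed twice per period, so these calls are always dead.

Perturb the phases slightly, so that all dates are rational and only $h_1,h_2$ share dates. This preserves the strict orderings used above. Rescale the dates to be integers. Finally, give $a_1,a_2$ a single call each at date $-2$, and give $b_1,b_2$ a single call each at date $-1$.

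Write the weights of the calls of $h_j$ as $\omega\mu^k$, for $k\ge0$. Raise the weight of the call of $a_1$ by
$$\delta=\tfrac52\,\omega\mu^2(1+\mu),$$
which is less than $1\%$ of that weight.

*Theorem 3.4:* There is a star with at most four cells per path, and rational miss probabilities, such that in the discrete model:

(a) no algorithm, given a rational prior, returns the first move of some optimal search;

(b) it is undecidable whether a given first move is optimal for a given rational prior.

Both statements hold even for priors obtained from one fixed prior by conditioning on repeated misses at one fixed cell.

*Proof:* Use the construction above. The input $\nu$ affects only the factor $\mu_{c_1}^{2\nu}$ in the prior of $c_1$, which is the effect of $2\nu$ misses.

By Lemma 3.1, an optimal search first goes directly to $a_1$ and then to $a_2$, or the reverse. In the first case, it next goes to $b_2$, then to $b_1$, and then through the origin, which it reaches at step 16. From there it follows the timetable. Call this search $\pi_1$, and the search with the mirrored opening $\pi_2$. These are the only candidates, and they agree from step 16 on.

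In its opening, $\pi_1$ looks four times at $h_1$ and twice at $h_2$. The search $\pi_2$ does the reverse. By symmetry, the openings contribute $-4\delta$ to the difference between their costs.

Number the later looks at each $h_j$ by $k\ge0$. Each live meter output adds two steps between the trips to $y_1$ and $y_2$. Hence look $k$ at $h_2$ comes exactly $8+2\lambda_k$ steps after look $k$ at $h_1$, where $\lambda_k$ is the value of $\lambda$ in that period.

Under $\pi_1$, these looks serve weights $\omega\mu^{k+4}$ at $h_1$ and $\omega\mu^{k+2}$ at $h_2$. Under $\pi_2$, the weights are exchanged. All other later contributions agree. Therefore, up to normalization,
$$\begin{aligned}\operatorname{cost}(\pi_1)-\operatorname{cost}(\pi_2)&=-4\delta+\omega\mu^2(1-\mu^2)\sum_{k\ge0}\mu^k(8+2\lambda_k)\\&=2\omega\mu^2(1-\mu^2)\sum_{k\ge0}\mu^k(\lambda_k-1).\end{aligned}\tag{III.1}$$

This is negative for $\nu\in K_1$, positive for $\nu\in K_2$, and zero otherwise. An algorithm as in (a) would separate $K_1$ from $K_2$. Entering path 1 is optimal exactly when $\nu\notin K_2$, which gives (b). ■

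## IV. A Continuous Prior

With a perfect sensor, passing over explored ground has no effect, so credits are unavailable. We store the computation in the sizes of the unexplored masses instead.

### A. Staircases from level maps

Fix integers $\ell_0\ge1$, $C$ and $\Omega\geq 1$. For each path $i$, take a non-decreasing, integer-valued map $\varphi_i$ on the integers $\ell\ge\ell_0$, with
$$3\ell\le\varphi_i(\ell)\le C\ell,\qquad\varphi_i(\ell+\Omega)=\varphi_i(\ell)+\Omega_i\tag{IV.1}$$
for some constant $\Omega_i$. Also take an $\Omega$-periodic set $T_i$ of *traps*, such that $\varphi_i(\ell+1)>\varphi_i(\ell)$ for $\ell\in T_i$.

Let $\eta>0$ be a rational that is sufficiently small in terms of $m$ and $C$, and put $\varepsilon=\eta^2$. For each $\ell\ge\ell_0$, path $i$ has a step, possibly empty, of
$$\text{mass }\ \varepsilon^{\varphi_i(\ell)}-\varepsilon^{\varphi_i(\ell+1)}\qquad\text{and density }\ \eta\varepsilon^\ell.$$
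Its width is at most $\eta^{4\ell-1}$. Lay these steps in order so that they accumulate at $1$, and let $x_i(\ell)$ be the left end of step $\ell$. Fill $[0,x_i(\ell_0))$ with a constant density that brings the mass of the path to $1/m$.

If $\ell\in T_i$, split step $\ell$ into two parts of equal mass, keeping its total width. Give the first part density $\frac23\varepsilon^\ell$. The second then has density between $\frac12\eta\varepsilon^\ell$ and $\eta\varepsilon^\ell$.

The resulting prior is a staircase, by Equation IV.1 and the periodicity of the traps. It satisfies $G_i(x_i(\ell))=\varepsilon^{\varphi_i(\ell)}$ and
$$\begin{aligned}f_i&\ge\varepsilon^\ell/(2\eta)&&\text{on }[0,x_i(\ell)),\\ f_i&\le\eta\varepsilon^\ell&&\text{on }[x_i(\ell),1),\text{ if }\ell\notin T_i,\\ f_i(x_i(\ell))&=\tfrac23\varepsilon^\ell&&\text{if }\ell\in T_i.\end{aligned}\tag{IV.2}$$

Say that path $i$ has *level* $\ell$ if $G_i(z_i)=\varepsilon^\ell$. We consider states in which all levels are integers greater than $\ell_0$. Their frontiers are rational and at least $0.99$.

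The *relay* is the following plan. A path $i$ of least level is the *hand*. It *reads* the least level $\ell$ among the other paths, and is searched up to $x_i(\ell)$. Its level becomes $\varphi_i(\ell)$, and the path that was read becomes the hand. The relay *meets a trap* if $\ell\in T_i$.

We consider only runs in which the levels are always distinct, except that the two lowest may be equal at the start.

### B. Optimal search and the index policy

*Lemma 4.1:* An optimal plan begins on a path of least level. It agrees with the relay that starts with this hand for as long as that relay meets no trap. A relay that meets a trap is not optimal.

*Proof:* Consider the *sweep* that searches whole paths in decreasing order of mass. If the masses are $G_{(1)}\ge G_{(2)}\ge\cdots$, its cost in Equation I.2 is
$$\sum_k(k-1)G_{(k)}\le mR.$$
Let $G=G_{(1)}$. The sweep costs at most $m^2\varepsilon G$ if the least level is unique, and at most $(1+m^2\varepsilon)G$ if it is shared. Starting on a path of higher level costs at least $0.99G$ or $1.98G$, respectively. This proves the first assertion.

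*Turning condition.* Suppose an excursion of an optimal plan turns at $x<1$ on path $i$ and leaves total mass $R$. Extending it changes its term in $J$ at rate $R-xf_i(x)$, and increases no later term. Hence
$$xf_i(x)\le R.\tag{IV.3}$$

*Decay of the mass.* Suppose the total mass is at most $\varepsilon^l$, where $l\ge\ell_0$. By Equations IV.2 and IV.3, every later excursion reaches $x_i(l)$, and so leaves at most $\varepsilon^{3l}$ on its path.

The sweep bound, applied to tails of the plan, shows that the total mass at least halves in every $3m$ excursions. While it exceeds $2m\varepsilon^{3l}$, each such group of excursions must therefore visit a new path. So within $3m^2$ excursions the mass is at most $2m\varepsilon^{3l}\le\varepsilon^{2l}$.

Iterating, a mass of at most $\varepsilon^{\ell-1}$ falls below $\varepsilon^{\varphi_i(\ell)}/2$ within
$$T=3m^2\lceil\log_2(2C+1)\rceil$$
excursions. This bound does not depend on $\eta$.

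*The first turning point.* Let the hand $i$ read $\ell\notin T_i$. Put $x^*=x_i(\ell)$, and suppose an optimal plan turns at $x$.

If $x<x^*$, monotonicity of $f_i$ gives $R_1\le0.01f_i(x)+m\varepsilon^\ell$. Equation IV.3 then gives $0.98f_i(x)\le m\varepsilon^\ell$, contradicting Equation IV.2.

If $x>x^*$, put
$$\delta=G_i(x^*)-G_i(x)\le\eta\varepsilon^\ell(x-x^*).$$
Here $\varepsilon^\ell\le R_1\le\varepsilon^{\ell-1}$. Modify the plan to turn at $x^*$. Then follow the original until one of two events occurs.

- The original revisits path $i$. After that excursion the two plans have the same frontier.
- The original's remaining mass falls below $G_i(x^*)/2$. Then $\delta>G_i(x^*)/2$, so the modified plan has less than $2\delta$ left. Finish with a sweep.

One of these occurs within $T$ excursions. The change in $J$ is at most
$$(T+1+2m)\,\delta-(x-x^*)\,\varepsilon^\ell,$$
which is negative for small $\eta$. Thus $x=x^*$, and induction gives the second assertion.

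*Traps.* Suppose the relay turns at $x_i(\ell)$ with $\ell\in T_i$. The mass left is at most $(1+m\varepsilon)\varepsilon^\ell$, and the next excursion is on another path. Extending the current excursion changes these two terms of $J$ at rate at most
$$\left(1+m\varepsilon-1.98\cdot\tfrac23\right)\varepsilon^\ell<0.$$
No later term increases, so the relay is not optimal. ■

*Lemma 4.2:* If the initial levels are distinct, the index policy for $f|z$ follows the relay, whether or not it meets a trap.

*Proof:* Let the hand $i$ read $\ell$, and put $\Lambda=R(z)\varepsilon^{-\ell}$, where $z$ is the initial frontier. Then $\Lambda\ge1/\varepsilon$.

When passive, the path of level $\ell$ has $\gamma^\circ\in[1.98\Lambda,2\Lambda]$. Paths of higher level have $\gamma^\circ\ge1.98\Lambda/\varepsilon$. The hand has $\gamma^\circ\le2\varepsilon\Lambda$ when passive, and also while the agent crosses its initial interval of zero density.

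Beyond that interval, monotonicity gives the hand the active value $\gamma^\circ(1,y)=2R(z)/f_i(y)$. By Equation IV.2, this is at most $4\eta\Lambda$ before $x_i(\ell)$, and at least $3\Lambda$ at $x_i(\ell)$.

These gaps exceed the error in Equation II.2. So the policy searches path $i$ exactly to $x_i(\ell)$, and then switches to the path of level $\ell$. ■

### C. Three loops

Take $m=7$. Paths 1 and 2 have type $A$, path 3 has type $B$, and paths 4–7 have type $O$. Put
$$e(O)=1,\qquad e(A)=a,\qquad e(B)=b,\qquad 0<b<a<1.$$
A path of type $X$ has *multiplier* $\theta=t\,e(X)$, where $t$ is large.

First consider an idealized relay, in which each path other than the hand has a positive *value*. The hand reads a least value and takes that value times its own multiplier. The path that was read becomes the hand. We may break ties as we please.

Group the six values into three *stations* of two. Suppose for now that the stations are widely separated, so that a *round* of six moves processes stations 1, 2 and 3 in turn. In this subsection we divide all values by $t$ after each round.

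A station with ordered contents $(X{:}\,x,\ Y{:}\,y)$ receives a hand $Z$ and passes on $Y$ as the hand. It then contains
$$Z{:}\ e(Z)x\qquad\text{and}\qquad X{:}\ e(X)y.\tag{IV.4}$$

The station is *at rest with base $c$* if its contents are $(X{:}\,e(X)c,\ Y{:}\,c)$. By Equation IV.4, it is then at rest after the round, with contents $(Z,X)$ and base $e(X)c$, provided that a tie is resolved by putting $Z$ first. A tie between two paths of type $O$ may be resolved either way.

Call a round *plain* if this happens at all three stations. A plain round rotates the word
$$(\text{hand},X_1,Y_1,X_2,Y_2,X_3,Y_3)$$
one place to the right. The arrivals at station $s$ are thus the letters to the left of $X_s$, read cyclically.

Other choices at ties let us *hold* a path in first place at one station, while the other six circulate. Start at rest with base $c$. The following sequences come directly from Equation IV.4.

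- *Short hold.* Let $X$ be $A$ or $B$, put $e=e(X)$, and let the arrivals be $O,O$. The contents become
$$(X{:}\,ec,\ O{:}\,ec),\qquad(X{:}\,e^2c,\ O{:}\,ec).$$
- *Long hold.* Let $X=B$, and let the arrivals be $O,A,A,O$. The contents become
$$(B{:}\,bc,\ O{:}\,bc),\quad(B{:}\,b^2c,\ A{:}\,abc),\quad(B{:}\,ab^2c,\ A{:}\,ab^2c),\quad(B{:}\,ab^3c,\ O{:}\,ab^2c).$$

Both end at rest, with bases $ec$ and $ab^2c$, respectively. In the cyclic word, the held path has moved left past the arrivals.

The relay is *at home* when all stations are at rest and the word is $(A,A,O,B,O,O,O)$.

*Lemma 4.3:* There are three sequences of rounds that lead from home to home and return paths 1 and 2 to their own places. Each lasts $r$ rounds and multiplies all three bases by $a^pb^q$, where $(r,p,q)$ is, respectively,
$$(7,2,1),\qquad(25,7,4),\qquad(7n-1,\,2n,\,n)$$
for some $n\ge1$. These vectors form a basis of $\mathbb Z^3$.

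*Proof:* Define the *adjusted base* of station $s$ as its base times the product of $e(\cdot)$ over the word, from the hand through $X_s$.

A round that is plain at station $s$ multiplies its adjusted base by $e(\text{new hand})$. A hold at $s$ contributes the same factors for the new hands, together with an extra factor. This extra factor is the change of base divided by the product of $e(\cdot)$ over the arrivals. It equals $e(X)$ for a short hold and $b^2/a$ for a long hold. From home to home, bases and adjusted bases change by the same factor.

The first loop consists of seven plain rounds. Every path becomes the hand once, which gives $a^2b$.

For the second loop, take seven plain rounds again. When $B$ is first at a station, insert a long hold and then a short hold. This is possible because its next arrivals are $O,A,A,O,O,O$. During these six rounds the other paths circulate exactly once, so the word is restored and the new hands contribute $a^2$. The station gains an extra $b^3/a$. Doing this once at each station takes $7+18$ rounds and gives
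$$a^2b\cdot a^6\cdot b^3/a=a^7b^4.$$

For the third loop, treat each station in turn. Perform short holds there on the left $A$, the right $A$, and $B$, using plain rounds to bring each into position. The cyclic word changes as follows:
$$OOOAAOB\to OAOOAOB\to OAAOOOB\to OAAOBOO.$$
The last word is a rotation of the first. After treating all three stations, return home by plain rounds.

Each of paths 1, 2 and 3 stood still for six rounds and advanced one place in every other round. So, for some $n$, the loop lasts $7(n-1)+6$ rounds and each of these paths becomes the hand $n-1$ times. Every station also gains an extra $a^2b$. The total factor is $(a^2b)^n$.

The determinant of the three vectors is $-1$. ■

### D. Programming the relay

Number the states of $\mathcal M$ from $0$ to $S-1$. Encode its configuration $(s,k_1,k_2)$ by
$$y_1=2(Sk_1+s),\qquad y_2=2k_2.$$
The *case* $\iota\in\{0,\dots,4S-1\}$ records the state and which counters are zero. It determines the change $(\delta_1,\delta_2)$ in $(y_1,y_2)$, and $|\delta_j|\le4S$.

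Let $(h,h_1,h_2)$ be the sum of the vectors in Lemma 4.3. For a large integer $K$, each vector
$$K(h,h_1,h_2)+(0,\delta_1,\delta_2)$$
is a combination of the three with positive integer coefficients. For each case $\iota$, fix a corresponding concatenation of loops that begins with the first loop. Call it *block* $\iota$. Every block lasts $H=Kh$ rounds.

*Choice of multipliers.* Put $E=H\max(h_1,h_2)$. Choose a multiple $D$ of $6HSh$ with $D>E+2Sh$. By Dirichlet's theorem and the Chinese remainder theorem, there are distinct primes $q_0,\dots,q_3,p_0,\dots,p_3$ such that:

- $q_j\equiv1\pmod D$;
- $p_j$ is a primitive root modulo $q_j$, and is $1$ modulo the other three primes $q_i$.

Put $Q=\prod_jq_jp_j^D$. For an integer $N=\prod_jp_j^{n_j}$, the residue $N\bmod Q$ determines every $n_j\bmod D$ and every $\min(n_j,D)$.

Set
$$a=p_1^hp_3^{-3u},\qquad b=p_2^hp_3^{-3v},\qquad g=p_3^{3v'+1},\qquad t=p_0p_1^{-h_1}p_2^{-h_2}p_3^{3w}.$$
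Choose the positive integers $u,v,v',w$, in that order, so that
$$b<a<1,\qquad g>b^{-H-1},\qquad t>g^3,\qquad tb\ge6,\qquad w\ge\max(u,v).$$

We no longer divide by $t$ after each round. Start at home, with station $j$ having base
$$g^j\,p_1^{E+hy_1}\,p_2^{E+hy_2}\,p_3^{3w},$$
where $(y_1,y_2)$ encodes the initial configuration on input $\nu$. Block $\iota$ multiplies each base by $p_0^Hp_1^{h\delta_1}p_2^{h\delta_2}$ and a power of $p_3^3$. It therefore performs one instruction of $\mathcal M$. All values remain integers, by the choice of $E$ and $w$.

After $r$ rounds of a block, the values at station $j$ lie in $[b^{H+1},1]\,g^jt^r$, up to a factor common to the whole block. These ranges are disjoint and increase lexicographically in $(r,j)$. This is the separation assumed in Section IV-C.

The residue of a value $N$ modulo $Q$ determines the following data.

- Its *phase*, $n_0\bmod H$, which is the round of the block in which it is read.
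- Its *station*, from $n_3\bmod3$.
- At phase 0, the current *case*. Indeed, at home $n_j$ is $E+hy_j$ or $E+h(y_j+1)$, for $j=1,2$. Thus $n_1\bmod 2Sh$ gives the state, and comparing $n_1$ with $E+2Sh$ and $n_2$ with $E+2h$ gives the zero tests.

Extend these three functions arbitrarily to all residues modulo $Q$.

*Level maps.* Write a level as
$$\langle N,\iota,\rho\rangle=24SN+6\iota+\rho,\qquad0\le\iota<4S,\quad0\le\rho\le5.$$
Put $\ell_0=24S$. For path $i$, with multiplier $\theta_i$, define
$$\varphi_i\langle N,\iota,\rho\rangle=\langle\lfloor\theta_iN\rfloor,\iota',\rho'\rangle.\tag{IV.5}$$
Here $\iota'$ is the case of $N$ if $N$ has phase 0, and is $\iota$ otherwise. For paths 4–7, $\rho'=i-3$. For paths 1–3, $\rho'=0$ if block $\iota'$ holds a path of that type at the station and phase of $N$, and $\rho'=5$ otherwise.

For fixed $N$, the map $\iota\mapsto\iota'$ is non-decreasing, and $\rho'$ depends only on $\iota'$. Also $\lfloor\theta_iN\rfloor$ is strictly increasing in $N$. Hence $\varphi_i$ is non-decreasing. Equation IV.1 holds with $\Omega=24SQ$ and $C=\lceil t\rceil+1$, because $\theta_iQ$ is an integer and $6\le\theta_i\le t$. Note that $\varphi_1=\varphi_2$.

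Start from the home values above, with $\iota=0$, and with $\rho=i-3$ for type $O$ and $\rho=5$ otherwise. In the first round of a block, all six new levels record the current case. They retain it for the rest of the block.

Equal values within a station are then ordered by $\rho$. A held path comes first, and otherwise a path of type $O$ precedes one of type $A$ or $B$. These are exactly the choices made in Section IV-C. By induction, the levels stay distinct and the relay executes the blocks prescribed by $\mathcal M$.

*Traps.* For $i=1,2$, let $T_i$ consist of the levels $\langle N,\iota,5\rangle$ for which $N$ has phase 1 and station 1, and $\iota$ has state $\mathsf{stop}_i$. The other paths have no traps. Equation IV.5 gives $\varphi_i(\ell+1)>\varphi_i(\ell)$ on these sets, as required.

Every block starts with plain rounds, so at phase 1 the word is $(O,A,A,O,B,O,O)$. The only path of type $A$ that reads from station 1 in that round is the one that was the hand at home. It reads the level of the other path of type $A$, which carries the current case and $\rho=5$. Consequently,
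$$\text{the relay with initial hand }i\in\{1,2\}\text{ meets a trap}\iff\nu\in K_i.\tag{IV.6}$$

*Theorem 4.4:* There is a staircase prior $f$ on seven paths with the following properties in the continuous model. The input is a rational frontier $z\in[0.99,1)^7$.

(a) No algorithm returns a path on which some optimal search from $z$ begins. It is also undecidable whether a given path is such a path.

(b) It is undecidable whether Whittle's index policy, Equation II.1, is optimal for $f|z$.

*Proof:* Use the prior defined by the maps and traps above. It does not depend on $\nu$.

For (a), start at home for input $\nu$, giving both paths 1 and 2 the level assigned to the first entry of station 1. This frontier is computable from $\nu$. By Lemma 4.1, an optimal plan begins on path 1 or path 2. The two relays have equal cost, since $\varphi_1=\varphi_2$ gives them the same turning points and the same remaining masses.

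Suppose $\nu\in K_1$. By Equation IV.6, the relay starting on path 2 meets no trap. Any optimal plan starting on path 2 would therefore be that relay. But the relay starting on path 1 has the same cost, meets a trap, and is not optimal. So every optimal plan starts on path 1.

Symmetrically, every optimal plan starts on path 2 if $\nu\in K_2$. If $\nu$ is in neither set, both relays are optimal. Statement (a) follows as in Theorem 3.4.

For (b), lower the initial level of path 1 by one, so that it is the unique hand. By Lemma 4.2, the index policy follows the relay. By Lemma 4.1 and Equation IV.6, it is optimal exactly when $\nu\notin K_1$. ■

*Corollary 4.5:* The fixed instances of Theorems 3.4 and 4.4 have optimal searches from all the belief states considered there, but no computable policy is optimal from all of them. In particular, no computable index rule is.

## V. Examples

### A. An optimal search with no period

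In the discrete construction, every nonzero miss probability is a power of $1/100$. One might therefore expect eventual periodicity, as in [15], [12].

Apply the construction to a machine that repeatedly increments its first counter, moves its contents to the second, and moves them back. The first counter is unbounded and returns to zero infinitely often. No eventually periodic sequence of commands can produce this behavior.

The commands can be read from the search. Between successive visits to $y_1$, the agent stays for a step at $u_1$ exactly when the command is "down." Hence no optimal search for this instance is eventually periodic.

### B. Two paths

We do not prove undecidability on the line, but Lemmas 4.1 and 4.2 show that an open problem in number theory already appears there.

Mahler [14] asked whether there is a $\xi>0$ for which the fractional part of $\xi(3/2)^k$ is less than $1/2$ for all $k\ge0$. For such a $\xi$, the integer parts of these numbers form an orbit of $\psi(n)=\lceil3n/2\rceil$ that never takes a value congruent to $3$ modulo $4$.

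Take $m=2$, $\ell_0=1$, $\Omega=16$, and $\varphi_1=\varphi_2=\psi\circ\psi\circ\psi$. Make $\ell$ a trap on both paths if one of $\ell$, $\psi(\ell)$, $\psi(\psi(\ell))$ is congruent to $3$ modulo $4$.

From levels $(n-1,n)$, with $n\ge3$, the relay reads every third term of the orbit of $n$. The index policy is therefore optimal exactly when that orbit avoids $3$ modulo $4$. Proving the policy suboptimal from all these states, for this one prior, would answer Mahler's question in the negative.

## VI. Conclusion

A stationary goal and deterministic motion do not make Bayesian search exactly solvable. An unreliable sensor on a finite star, or a self-similar prior on seven paths, is enough to make every optimal policy uncomputable. The second setting lies within the model of [20], so Whittle-indexability of the relaxed problem does not remove this obstruction.

Our instances use very unequal probabilities, and the discrete one uses many paths. The proofs do not cover a single miss probability shared by all cells, densities with finitely many polynomial pieces, or two paths. They also leave open whether the optimal cost can be compared with a given rational number.
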